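# Learning Rates for Coefficient Regularized Support Vector Regression without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rate of Tong, Chen, and Yang for support vector regression with an $l^q$ penalty on the coefficients, $1\le q<\infty$. Applying one net twice, once for each square root of the Gram matrix, reduces the sample error to a maximum over a finite set. Jensen's and Markov's inequalities then replace the empirical process theory behind the original proof. The hypotheses are unchanged and no logarithmic factor is lost. The argument also removes one term from the denominator of the exponent.

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, let $Y\subset[-M,M]$ with $M>0$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $Z=X\times Y$. Fix $\varepsilon\ge0$. The loss $V(y,u)=\max\{0,|y-u|-\varepsilon\}$ is convex and $1$-Lipschitz in $u$. Write

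$$\mathcal E(f)=\int_ZV(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Fix $\kappa\ge1$ with $\|K_x\|_K\le\kappa$ for all $x$, so that $\|f\|_\infty\le\kappa\|f\|_K$.

**Definition 1.** Given $1\le q<\infty$ and $\lambda>0$, let $\alpha^{\mathbf z}\in\mathbb R^m$ be any measurable choice of a minimizer of

$$\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iK_{x_i}\Big)+\lambda\sum_{i=1}^m|\alpha_i|^q.\tag{1}$$

The estimator is $f_{\mathbf z,\lambda}=\sum_i\alpha_i^{\mathbf z}K_{x_i}$, and its penalty is $\Lambda_{\mathbf z}=\lambda\sum_i|\alpha_i^{\mathbf z}|^q$. Comparison with $\alpha=0$ gives $\Lambda_{\mathbf z}\le M$.

Earlier analyses of such schemes, for example [2], placed a regularity condition on the marginal distribution. Tong, Chen, and Yang [1, Theorem 17] obtained a rate without it by adapting the stepping stone of Wu and Zhou [3]. That step is short. The depth of their proof lies in the sample error, for which they quote a uniform concentration inequality from [4]. This inequality rests on Talagrand's inequality, local Rademacher averages, and Dudley's chaining bound, as do the general oracle inequalities of [5, Chapter 7]. We know of no earlier proof of the theorem that avoids this machinery.

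Here we prove the theorem without quoting any concentration inequality. The new step is Lemma 5: on a double sample, every possible estimator lies close to one small finite set, with an error that its own penalty absorbs. Apart from Jensen's and Markov's inequalities, the probabilistic estimates need only

$$e^w\le1+w+w^2\qquad(w\le1).\tag{2}$$

Borrowed ideas are credited in Remarks 3 and 7 and are proved where they are used.

## 2. Error Decomposition and Hypothesis Error

Let $\pi$ be the nearest-point map from $\mathbb R$ onto $[-M-\varepsilon,M+\varepsilon]$. For $y\in Y$ we have $0\le V(y,\pi(u))\le\min\{V(y,u),2M\}$. As in [1], let $f^*$ be a minimizer of $\mathcal E$ over measurable functions, taking its values in this interval. Set

$$g(z,u)=V(y,\pi(u))-V(y,f^*(x)),\qquad g_f(z)=g(z,f(x)),\qquad z=(x,y).$$

Then $|g|\le2M$, and $g$ is $1$-Lipschitz in $u$. We write $\mathbb E$ and $\mathbb E_{\mathbf z}$ for the $\rho$-mean and the sample mean of a function on $Z$. Thus $\mathbb Eg_f=\mathcal E(\pi(f))-\mathcal E(f^*)\ge0$.

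### 2.1. Error Decomposition

For $\mu>0$, let $f_\mu$ minimize the continuous, strongly convex functional $\mathcal E(f)+\mu\|f\|_K^2$ on $\mathcal H_K$. The approximation assumption of [1] is that, for some $0<\beta\le1$ and $c_\beta>0$,

$$\mathcal E(f_\mu)-\mathcal E(f^*)+\mu\|f_\mu\|_K^2\le c_\beta\mu^\beta\qquad\text{for all }\mu>0.\tag{3}$$

From now on $0<\mu\le1$, and

$$\omega=\mu^\beta,\qquad r=\mu^{1+\beta/q},\qquad\lambda=m^{q-1}\mu^{\beta+q}=m^{q-1}r^q.\tag{4}$$

Note that $r\le\omega\le1$. Abbreviate $g_{\mathbf z}=g_{f_{\mathbf z,\lambda}}$. We have the identity

$$\tfrac12\big\{\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\big\}=P+S_1+S_2+\mu\|f_\mu\|_K^2,\tag{5}$$

where

$$\begin{aligned}
P&=\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))+\Lambda_{\mathbf z}-\mathcal E_{\mathbf z}(f_\mu)-\mu\|f_\mu\|_K^2,\\
S_1&=\mathcal E_{\mathbf z}(f_\mu)-\mathcal E_{\mathbf z}(f^*),\\
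S_2&=\tfrac12\mathbb Eg_{\mathbf z}-\mathbb E_{\mathbf z}g_{\mathbf z}-\Lambda_{\mathbf z}.
\end{aligned}$$

We shall bound each term by a multiple of $\omega$. Unlike [1], we keep the term $-\Lambda_{\mathbf z}$ in the sample error.

### 2.2. Hypothesis Error Estimate

**Lemma 2.** *For every sample, $P\le\omega$.*

*Proof.* Let $\tilde f$ minimize $\mathcal E_{\mathbf z}(f)+\mu\|f\|_K^2$ on $\mathcal H_K$. Compare it with $\tilde f-\theta h$, use the Lipschitz property of $V$, and let $\theta\downarrow0$. This gives

$$\langle2\mu\tilde f,h\rangle_K\le\frac1m\sum_i|h(x_i)|\qquad\text{for all }h\in\mathcal H_K.$$

The right side is the support function of the compact convex set $\{\frac1m\sum_iu_iK_{x_i}:|u_i|\le1\}$. By separation, $2\mu\tilde f$ belongs to this set. So $\tilde f$ has an expansion with coefficients bounded by $1/(2m\mu)$, whose penalty is at most $\lambda m(2m\mu)^{-q}\le\omega$. Hence

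$$\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))+\Lambda_{\mathbf z}\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\Lambda_{\mathbf z}\le\mathcal E_{\mathbf z}(\tilde f)+\omega\le\mathcal E_{\mathbf z}(f_\mu)+\mu\|f_\mu\|_K^2+\omega.\qquad\square$$

*Remark 3.* This is the stepping stone of [3] and [1, Theorem 7]. The only change is that separation replaces the dual quadratic program.

## 3. Sample Error and Learning Rate

### 3.1. Sample Error Estimate

We use the two remaining assumptions of [1]. The variance assumption is that, for some $0\le s\le1$ and $c_s>0$,

$$\mathbb Eg_f^2\le c_s(\mathbb Eg_f)^s\qquad\text{for all measurable }f.\tag{6}$$

For the capacity assumption, let $\mathcal B_1$ be the unit ball of $\mathcal H_K$. Let $\mathcal N(\mathcal B_1,\eta)$ be the supremum, over all $l$ and all $x_1,\dots,x_l\in X$, of its $\eta$-covering number in the seminorm $(\frac1l\sum_jf(x_j)^2)^{1/2}$. The assumption is that, for some $0<p<2$ and $c_p>0$,

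$$\log\mathcal N(\mathcal B_1,\eta)\le c_p\eta^{-p}\qquad\text{for all }\eta>0.\tag{7}$$

Throughout this subsection we assume (3), (6), (7), and

$$m\omega^{2-s}r^p\ge1,\qquad m\sqrt{\mu\omega}\ge1.\tag{8}$$

We begin with $S_1$, which involves only one function.

**Lemma 4.** *Let $C_1=1+2M+c_\beta+2c_sc_\beta^s+\kappa\sqrt{c_\beta}\,(1+2c_\beta)$. For $t>0$, with probability at least $1-e^{-t}$, we have $S_1\le C_1(2+t)\omega$.*

*Proof.* Write $S_1=\mathbb E_{\mathbf z}\xi$, where $\xi=g_{f_\mu}+h$ and $h(z)=V(y,f_\mu(x))-V(y,\pi(f_\mu(x)))$. By (3) and (8),

$$0\le h\le\|f_\mu\|_\infty\le\kappa\sqrt{c_\beta\omega/\mu}\le\kappa\sqrt{c_\beta}\,m\omega.$$

The means of $g_{f_\mu}$ and $h$ are nonnegative, and their sum is at most $c_\beta\omega$. So (6) gives

$$\mathbb E\xi^2\le2c_s(c_\beta\omega)^s+2\kappa c_\beta^{3/2}m\omega^2.$$

By (8), $\omega^s\le m\omega^2$ and $1\le m\omega$. Therefore $w=\xi/(C_1m\omega)$ satisfies $w\le1$, $\mathbb Ew\le1/m$, and $\mathbb Ew^2\le1/m$. By (2) and independence, $\exp(S_1/(C_1\omega))=\prod_ie^{w(z_i)}$ has mean at most $(1+2/m)^m\le e^2$. Apply Markov's inequality. $\square$

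To treat $S_2$, give $\mathbb R^{2m}$ the norm $\|v\|=(\frac1{2m}\sum_jv_j^2)^{1/2}$, with closed unit ball $U$.

**Lemma 5.** *Let $x_1,\dots,x_{2m}\in X$ have Gram matrix $G=(K(x_i,x_j))$. There is a finite set $\mathcal C\subset\mathbb R^{2m}$ with*

$$\log|\mathcal C|\le C_2r^{-p},\qquad C_2=2c_p(6\kappa)^p+(2+3\kappa^2M)^p/p,$$

*such that every $\alpha\in\mathbb R^{2m}$ with $\Lambda:=\lambda\sum_j|\alpha_j|^q\le M$ satisfies*

$$6\|G\alpha-v\|\le r+\Lambda\qquad\text{for some }v\in\mathcal C.$$

*Proof.* Let $T=(G/(2m))^{1/2}$ and $\eta=r/(6\kappa)$. For $c\in\mathbb R^{2m}$, the function $h_c=\frac1{2m}\sum_jc_jK_{x_j}$ has value vector $(h_c(x_j))_j=T^2c$, and

$$\|Tc\|=\|h_c\|_K\le\frac\kappa{2m}\sum_j|c_j|.\tag{9}$$

Given $u\in U$, write its orthogonal projection onto the range of $T$ as $Tc$. Then $h_c\in\mathcal B_1$, and its value vector is $T^2c=Tu$. So (7) provides a set $\mathcal A$ with

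$$TU\subset\mathcal A+\eta U,\qquad\log|\mathcal A|\le c_p\eta^{-p}.\tag{10}$$

Define

$$\mathcal C=\Big\{\tfrac2r(Tu+k\eta u'):\ u,u'\in\mathcal A,\ k\in\mathbb Z,\ 1\le k\le(2+3\kappa^2M)/r\Big\}.$$

The bound on $|\mathcal C|$ follows from (10) and $\log x\le x^p/p$.

Given $\alpha$, put $b=mr\alpha$. By (4), $\Lambda=\frac1m\sum_j|b_j|^q$, and also $G\alpha=\frac2rT^2b$. Split $b=b'+b''$, where $b'$ keeps the entries of modulus at most $1$ and $b''$ keeps the rest. Then $b'\in U$. Since $|b_j''|\le|b_j|^q$, (9) gives $\|Tb''\|\le\kappa\Lambda/2$. By (10), some $u\in\mathcal A$ satisfies

$$\|Tb-u\|\le\eta+\frac{\kappa\Lambda}2\le k\eta,\qquad k:=\Big\lceil1+\frac{\kappa\Lambda}{2\eta}\Big\rceil\le\frac{2+3\kappa^2M}r.$$

Thus $T^2b-Tu\in k\eta\,TU$. A second use of (10) gives $u'\in\mathcal A$ with $\|T^2b-Tu-k\eta u'\|\le k\eta^2$. For the corresponding $v\in\mathcal C$,

$$6\|G\alpha-v\|\le\frac{12k\eta^2}r=\frac{2k\eta}\kappa\le\frac{4\eta}\kappa+\Lambda\le r+\Lambda.\qquad\square$$

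**Proposition 6.** *For $t>0$, with probability at least $1-e^{-t}$,*

$$S_2\le\big\{\tfrac32+20(M+c_s)(C_2+t)\big\}\,\omega.$$

*Proof.* For $|a|,|b|\le1/10$ we have $(a-10a^2-b)^2\le(2|a|+|b|)^2\le5(a^2+b^2)$. Hence (2) gives

$$\tfrac12\big(e^{a-10a^2-b}+e^{b-10b^2-a}\big)\le1.\tag{11}$$

Put $\tau=\omega^{1-s}/(20(M+c_s))$ and $\varphi(u)=u-10\tau u^2$. Then $|\tau g|\le1/10$, and $\varphi$ is $3$-Lipschitz on $[-2M,2M]$. From (6) and the inequality $x^s\le\omega^{s-1}(x+\omega)$ for $x\ge0$, we get

$$\mathbb E\varphi(g_f)\ge\tfrac12\mathbb Eg_f-\tfrac12\omega\qquad\text{for all measurable }f.\tag{12}$$

Fix $z_1,\dots,z_{2m}\in Z$, and take $\mathcal C$ from Lemma 5. Let $I$ range over the $2^m$ index sets containing exactly one member of each pair $\{i,m+i\}$. For $v\in\mathbb R^{2m}$, set

$$W_I(v)=\frac1m\sum_{j\notin I}\varphi(g(z_j,v_j))-\frac1m\sum_{j\in I}g(z_j,v_j).$$

Then $|W_I(v)-W_I(v')|\le\frac3m\sum_j|v_j-v_j'|\le6\|v-v'\|$. For fixed $v$, the average of $e^{m\tau W_I(v)}$ over $I$ factors over the pairs, so it is at most $1$ by (11).

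Run algorithm (1) on the points indexed by $I$, listed in the order of the pairs. Let $\Lambda_I\le M$ be the resulting penalty, and let $v_I$ be the vector of values of the estimator at all $2m$ points. Lemma 5, applied to the coefficients padded with zeros, gives

$$W_I(v_I)-\Lambda_I-r\le\max_{v\in\mathcal C}W_I(v).$$

Since $\mathcal C$ does not depend on $I$,

$$2^{-m}\sum_Ie^{m\tau(W_I(v_I)-\Lambda_I-r)}\le\sum_{v\in\mathcal C}2^{-m}\sum_Ie^{m\tau W_I(v)}\le e^{C_2r^{-p}}.\tag{13}$$

Integrate the left side of (13), which does not involve $\mathcal C$, against $\rho^{2m}$. Swaps within pairs preserve this measure, so all $2^m$ terms have the same integral. Take the term $I=\{1,\dots,m\}$, and write $\mathbf z=(z_1,\dots,z_m)$. Given $\mathbf z$, the conditional mean of $W_I(v_I)-\Lambda_I$ is

$$\mathbb E\varphi(g_{\mathbf z})-\mathbb E_{\mathbf z}g_{\mathbf z}-\Lambda_{\mathbf z}\ge S_2-\omega/2,$$

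by (12). Jensen's inequality in $z_{m+1},\dots,z_{2m}$ therefore yields

$$\int_{Z^m}e^{m\tau(S_2-\omega/2-r)}\,d\rho^m\le e^{C_2r^{-p}}.$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$S_2\le\frac\omega2+r+\frac{C_2r^{-p}+t}{m\tau}.$$

The claim follows because $r\le\omega\le1$ and, by (8), $1/(m\tau)\le20(M+c_s)\omega r^p$. $\square$

*Remark 7.* The splitting of $\xi$ in Lemma 4 is standard [5, Chapter 7], and the rest of that proof is the usual Bernstein calculation. The double sample goes back to Vapnik and Chervonenkis [6]. Inequality (11) is a version of the main lemma of Grünwald, Steinke, and Zakynthinou [7]. Its use with a linearized variance condition also follows their method, which builds on the exchangeable priors of Audibert and Catoni.

Composing two nets is the classical multiplicativity of entropy numbers [8]. Entropy numbers of operators were applied to kernel machines in [9] and to penalized expansions in [10]. What Lemma 5 adds is a splitting of the coefficients that handles every $q\ge1$ under (7) alone and charges the large coefficients to the penalty.

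### 3.2. Deriving Learning Rates

**Theorem 8.** *Assume* (3), (6), *and* (7). *Let*

$$0<\gamma\le\gamma^*:=\min\Big\{\frac2{1+\beta},\ \frac{2q}{(4-2s)\beta q+2p(\beta+q)}\Big\},$$

*and take $\mu=m^{-\gamma}$ and $\lambda=m^{q-1}\mu^{\beta+q}$. For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le C\log\frac3\delta\;m^{-\beta\gamma},$$

*where $C$ does not depend on $m$ or $\delta$.*

*Proof.* The conditions (8) hold because $\gamma\{(2-s)\beta+p(1+\beta/q)\}\le1$ and $\gamma(1+\beta)\le2$. Put $t=\log(3/\delta)>1$. Insert Lemma 2, Lemma 4, Proposition 6, and the bound $\mu\|f_\mu\|_K^2\le c_\beta\omega$ into (5). Outside an event of probability at most $2e^{-t}<\delta$, the excess error is at most $Ct\omega$, with

$$C=6C_1+40(M+c_s)(C_2+1)+2c_\beta+5.\qquad\square$$

We close by recovering the main theorem of [1], with the same parameters and the same rate.

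**Corollary 9** ([1, Theorem 17]). *Under* (3), (6), *and* (7), *the conclusion of Theorem 8 holds with*

$$\gamma=\gamma_0:=\min\Big\{\frac2{1+\beta},\ \frac{2q}{(4-2s+ps)\beta q+2p(\beta+q)}\Big\}.$$

*Proof.* Since $ps\ge0$, we have $0<\gamma_0\le\gamma^*$. $\square$

*Remark 10.* The proof in [1] places the estimator in a ball of $\mathcal H_K$ with radius of order $1/r$. A single net of that ball at accuracy $\omega$ would require $m\omega^{2-s}\gtrsim r^{-p}\omega^{-p}$. Chaining weakens the requirement to $m\omega^{2-s}\gtrsim r^{-p}\omega^{-ps/2}$, which gives $\gamma_0$. Lemma 5 needs only $m\omega^{2-s}\ge r^{-p}$, and this is why chaining can be dropped.

The resulting rate is strictly faster than that of [1] whenever $s>0$ and $\gamma_0<2/(1+\beta)$. For $\beta=s=p=1$ and $q=2$, it is $m^{-2/5}$ in place of $m^{-1/3}$. We do not claim that it is optimal. The restriction $p<2$ was never used, so Theorem 8 holds for every $p>0$.
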